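# The Trade-off Between Separation, Noise and the Number of Measurement Vectors in Line Spectrum Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple measurement vectors help to separate closely spaced frequencies, but the gain has been quantified mainly for special geometries or when the vectors outnumber the frequencies. We determine the gain for independent Gaussian sources in white noise, observed through $L$ vectors of length $n$. Put $\theta=2L/(2L+1)$, shorten the array to $\theta n$ samples, and multiply every signal-to-noise ratio in decibels by $\theta$. Let $S_k$ be the best signal-to-interference-plus-noise ratio of source $k$ in this discounted array. For $1\le L\le n$, the optimal error in the $k$th frequency is $\min\{1,S_k^{-1/(2\theta)}\}$, up to a fixed power of $n$ and of the inverse separation. This holds for every frequency set, every choice of powers and every noise level, even when other sources are unresolvable or outnumber the samples. A linear prediction algorithm without tuning parameters returns fewer than $n$ points that attain this accuracy for all sources at once, and no estimator can do better. We also find the optimal accuracy for the whole frequency set for every $L$, and attain it by a convex covariance fit that recovers the number of sources.

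## I. Introduction

In array processing, spectroscopy and fluorescence imaging, one records several noisy signals that share their frequencies but have different amplitudes. These multiple measurement vectors (MMV) can resolve frequencies that a single vector cannot.

Li and Chi [1] studied this problem off the grid, by atomic norm minimization and by covariance fitting. Their experiments show that more vectors permit a smaller separation at a given noise level. They closed by asking for the fundamental trade-off among separation, number of vectors and noise, and for convex methods that realize it. Guarantees for the atomic norm [1]–[3] do not answer this question, because they require a separation of several times $1/n$.

Below that scale the noise tolerance can be exponentially small, and it depends on the whole arrangement of the frequencies and their powers. A scene also typically contains some sources that can be located and others that cannot. We therefore seek an answer for each configuration and each source.

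### A. Our Contributions and Comparisons to Related Work

We show that the effect of $L$ vectors is governed by the number $\theta=2L/(2L+1)$, which discounts both the aperture and the signal-to-noise ratio (SNR) in decibels. Theorems 1 and 2 give matching bounds for every individual frequency. Theorem 3 gives matching bounds for the whole frequency set, attained by a convex program. The bounds match up to a polynomial factor whose degree is an absolute constant. The quantities being bounded can be exponential in the number of sources, and in that regime their exponential rate is determined exactly.

For one vector with worst-case amplitudes, limits of super-resolution were studied in [4]–[6]. A cluster of $\ell$ sources at spacing $\Delta$ tolerates noise of order $(n\Delta)^{2\ell-1}$, with constants depending on the number of sources [6]. Prony's method is analyzed in this regime in [7], and Cramér–Rao bounds for coalescing frequencies appear in [8].

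When the amplitude matrix has full row rank, which requires at least as many vectors as sources, stability bounds are given in [9]–[11]. The most recent of these [11] has an error proportional to $\sigma/(\sqrt L\,\sigma_{\min}(\boldsymbol V))$ at small noise $\sigma$, where $\boldsymbol V$ is the Vandermonde matrix. Our Theorem 3 contains the same term for large $L$, with a less precise polynomial factor. Upper bounds for spatial smoothing appear in [12]. These analyses concern the recovery of all sources together. To our knowledge, matching bounds for arbitrary configurations were known neither for fewer vectors than sources nor in the presence of unresolved sources.

The number $\theta n$ is the classical noiseless identifiability limit [13]. Our algorithms are also versions of classical ones, namely forward–backward linear prediction, spatial smoothing and the matrix pencil [14]–[16]. The contribution is the accuracy law and its proof.

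The proofs use weighted Fekete sets from potential theory [17] and a bound for random vector interpolation (Lemma 4). Related bounds for random block Krylov matrices appear in [18], [19]. Relating logarithmic derivatives of a determinant to transfer matrices is an idea from the theory of tau functions [20].

### B. Paper Organization and Notations

Section II introduces the model and the discounted array. Section III treats individual frequencies, and Section IV treats the whole set. Section V evaluates the trade-off in an example, and Section VI concludes. Proofs are in the Appendix.

We write $(\cdot)^T$ for the transpose and $(\cdot)^*$ for the conjugate transpose. Distances between frequencies are taken modulo one. The space of polynomials of degree less than $m$ is $\mathbb P_m$, and $\|h\|$ is the Euclidean norm of the coefficients of $h$. The letter $C$ denotes absolute constants.

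## II. Signal Model with MMV and Its Discounted Array

### A. Signal Model with MMV

Let $\boldsymbol a_m(f)=[1,e^{2\pi\mathrm if},\dots,e^{2\pi\mathrm i(m-1)f}]^T$ and $n\ge3$. We observe
$$
\boldsymbol x_l=\sum_{k=1}^r c_{k,l}\,\boldsymbol a_n(f_k)+\boldsymbol n_l,\qquad l=1,\dots,L, \tag{1}
$$
where all $c_{k,l}\sim\mathcal{CN}(0,\sigma_k^2)$ and $\boldsymbol n_l\sim\mathcal{CN}(\boldsymbol 0,\sigma^2\boldsymbol I)$ are independent. Put $\alpha_k=\sigma_k/\sigma>0$ and $z_k=e^{2\pi\mathrm if_k}$. The frequencies are distinct, with minimum separation $\Delta$. If $r=1$, take $\Delta=1/2$.

Fix a probability $\delta\in(0,1/2]$ and set
$$
\Lambda=\frac{n}{\Delta\delta},\qquad \rho=\frac{\Delta}{60n}.
$$
We write $A\lesssim B$ if $A\le\Lambda^CB$, and $A\approx B$ if $A\lesssim B\lesssim A$. The exponent $C$ never depends on $n$, $r$, $L$, the frequencies or the powers. Note that $r\le1/\Delta\le\Lambda$.

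A *neighbor* of a configuration is obtained by moving each frequency by at most $\rho/10$ and changing each $\sigma_k^2$ by a factor between $1/2$ and $2$.

Let $K=2L$. For $0\le t<n$, split the data into $K$ channels:
$$
y_l(t)=\frac{x_l(t)+\overline{x_l(n-1-t)}}2,\qquad
y_{L+l}(t)=\frac{x_l(t)-\overline{x_l(n-1-t)}}{2\mathrm i}. \tag{2}
$$
No information is lost in this step.

### B. The Discounted Array

Define
$$
\theta=\frac{2L}{2L+1},\qquad p=\lfloor\theta n\rfloor,\qquad q=n-p .
$$
Then $1/\theta=1+1/K$ and $K(q-1)\le p\le Kq$. The *discounted array* has $p$ sensors, unit noise, and source powers $\alpha_k^{2\theta}$. In this array the optimal beamformer [21] for source $k$ has signal-to-interference-plus-noise ratio
$$
S_k=\alpha_k^{2\theta}\,\boldsymbol a_p(f_k)^*\Big(\boldsymbol I+\sum_{j\ne k}\alpha_j^{2\theta}\boldsymbol a_p(f_j)\boldsymbol a_p(f_j)^*\Big)^{-1}\boldsymbol a_p(f_k). \tag{3}
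$$
The accuracy of source $k$ in the original problem will be governed by
$$
\varepsilon_k=S_k^{-1/(2\theta)}. \tag{4}
$$

## III. Linear Prediction with MMV Model

### A. Frequency Recovery at Every Noise Level

Let $d=\lceil p/K\rceil\le q$. Choose $q_1,\dots,q_K\in\{d-1,d\}$ with $q_1=d$ and $\sum_lq_l=p$. For $s=0,1$, form the $p\times p$ matrix
$$
\boldsymbol H_s=\big[y_l(t+t'+s)\big],
$$
with rows indexed by $0\le t<p$ and columns by the pairs $(l,t')$ with $0\le t'<q_l$. The algorithm computes the roots of
$$
D(z)=\det(\boldsymbol H_1-z\boldsymbol H_0) \tag{5}
$$
and returns their arguments divided by $2\pi$. It uses no knowledge of $r$, the powers or the noise level. The following guarantee is proved in Appendix B.

**Theorem 1.** *Let $1\le L\le n$. For every configuration, with probability at least $1-\delta$, the list returned by (5) contains a point within $\Lambda^C\varepsilon_k$ of $f_k$ for every $k=1,\dots,r$.*

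There is no small-noise assumption, and $r$ may exceed $n$. Unresolvable sources affect the others only through (3). The list has $p$ points and generally includes some that correspond to no source. Section IV removes these when all sources are resolvable.

### B. A Matching Lower Bound

No estimator improves on Theorem 1, even if it is designed for the configuration at hand and may return a list. The proof is in Appendix C.

**Theorem 2.** *Let $1\le L\le n$, and fix a configuration and an index $k$. For every estimator that returns at most $n$ points, there is a neighbor with the same powers and with frequencies $f_j'$ under which*
$$
\Pr\big\{\text{some returned point is within }\Lambda^{-C}\min\{1,\varepsilon_k\}\text{ of }f_k'\big\}\le\delta .
$$
*Moreover, every neighbor has $\varepsilon_k'\approx\varepsilon_k$.*

Thus the local minimax error of the $k$th frequency is $\approx\min\{1,\varepsilon_k\}$. Up to polynomial factors, a source can be located from $L$ vectors exactly when it stands above the interference and noise of the discounted array.

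## IV. Covariance Estimation for MMV Model

### A. Covariance Estimation with SDP

Suppose now that $r\le p$ and that $\sigma$ is known, and scale the data so that $\sigma=\sqrt2$. Let $\boldsymbol H=[y_l(t+t')]\in\mathbb C^{(p+1)\times Kq}$, with rows $0\le t\le p$ and columns $(l,t')$, $0\le t'<q$. Put
$$
\boldsymbol R=\boldsymbol H\boldsymbol H^*-Kq\boldsymbol I.
$$
For $s=0,1$, let $\boldsymbol R_s$ be its submatrix with rows $s,\dots,s+p-1$ and columns $0,\dots,p-1$. Solve the semidefinite program (SDP)
$$
\hat{\boldsymbol\Sigma}=\operatorname*{argmin}_{\boldsymbol\Sigma\succeq0}\ \tfrac12\|\boldsymbol\Sigma-\boldsymbol R_0\|_F^2+\lambda\operatorname{Tr}\boldsymbol\Sigma,\qquad \lambda=\frac{9n^2\sqrt L}{\delta}. \tag{6}
$$
This is the trace-regularized fit of [1], applied to a smoothed covariance and without the Toeplitz constraint. Its solution soft-thresholds the eigenvalues of $\boldsymbol R_0$.

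Let $\boldsymbol U$ be an orthonormal basis of the range of $\hat{\boldsymbol\Sigma}$. The estimated frequencies are the arguments, divided by $2\pi$, of the eigenvalues of
$$
\boldsymbol\Psi=(\boldsymbol U^*\boldsymbol R_1\boldsymbol U)(\boldsymbol U^*\boldsymbol R_0\boldsymbol U)^{-1}. \tag{7}
$$

### B. Performance Guarantees with Finite Samples

Let $\boldsymbol V=[\alpha_1^\theta\boldsymbol a_p(f_1),\dots,\alpha_r^\theta\boldsymbol a_p(f_r)]$, and define
$$
\gamma=\sigma_{\min}(\boldsymbol V)^{1/\theta},\qquad \mathcal E=\frac1{\sqrt L}\Big(\frac1\gamma+\frac1{\gamma^2}\Big). \tag{8}
$$

**Theorem 3.** *Let $r\le p$, and let $L\ge1$ be arbitrary.*

*(a) If $\Lambda^C\mathcal E\le1$, then with probability at least $1-\delta$ the algorithm (6)–(7) returns exactly $r$ frequencies. They match the true ones with error at most $\Lambda^C\mathcal E$.*

*(b) For every estimator that returns at most $n$ points, there are a neighbor and an index $k$ for which a point within $\Lambda^{-C}\min\{1,\mathcal E\}$ of $f_k'$ is returned with probability at most $\delta$. Every neighbor has $\gamma'\approx\gamma$.*

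The proof is in Appendix D. The transition occurs at $\gamma\approx L^{-1/4}$. For sources of unit power, the critical noise level is therefore
$$
\sigma_{\rm crit}\approx L^{1/4}\,\sigma_{\min}\big([\boldsymbol a_p(f_1),\dots,\boldsymbol a_p(f_r)]\big)^{1+\frac1{2L}}. \tag{9}
$$
Here "critical" refers to a target accuracy $\Lambda^{-C_0}$, for any sufficiently large absolute constant $C_0$. Additional vectors first help by lengthening the effective aperture and lowering the exponent. Once $L$ exceeds $n$, only the averaging gain $L^{1/4}$ remains.

## V. An Explicit Example

For equally spaced frequencies, (9) has a closed form. The next estimate, proved in Appendix E, agrees with the asymptotics of the prolate matrix [22].

**Proposition 1.** *Let $f_k=f_1+(k-1)\Delta$, with $p>20r^2$ and $(p-1)\Delta\le1$. Then the singular value in (9) is $\approx\tan^{r-1}\big(\pi(p-1)\Delta/4\big)$.*

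The necessary and sufficient SNR in decibels is consequently
$$
20\Big(1+\frac1{2L}\Big)(r-1)\log_{10}\cot\frac{\pi(p-1)\Delta}4-5\log_{10}L+O(\log\Lambda). \tag{10}
$$
As $r\to\infty$ with $\log\Lambda=o(r)$, this gives the following costs in decibels per source.

| Separation | $L=1$ | $L=2$ | $L=4$ | $L=n$ |
|---|---|---|---|---|
| $\Delta=1/(2n)$ | 17.2 | 12.2 | 9.9 | 7.7 |
| $\Delta=1/n$ | 7.2 | 3.5 | 1.7 | 0 |

## VI. Conclusion and Future Work

We have determined how the geometry of a line spectrum, its powers, the noise and the number of vectors set the attainable accuracy. Linear prediction attains the limit source by source, and a convex covariance fit attains it for the whole spectrum.

We have not optimized the exponent of $\Lambda$. The results therefore do not replace sharper bounds for a few sources, or for well-separated sources at moderate SNR. They also assume complete observations and independent amplitudes. Finding the corresponding law for missing entries and for correlated sources remains open.

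## Appendix

### A. Auxiliary Results

"With high probability" (w.h.p.) means with probability at least $1-\Lambda^{-c}$, where $c$ is any prescribed absolute constant and the implied exponents may depend on $c$. We may therefore take union bounds over $\Lambda^{C}$ such events.

**Noise as a set of sources.** Scale the data so that $\sigma=\sqrt2$. For any $\varphi$, the noise has the law of $n$ independent sources at the frequencies $\varphi+j/n$, each with $\alpha_j=n^{-1/2}$. By considering the true frequencies modulo $1/n$, choose $\varphi$ so that these *noise nodes* are at distance at least $1/(2nr)\ge\Delta/(2n)$ from all of them.

Let $\mathcal F=\{1,\dots,r\}$, and let $\mathcal C\supset\mathcal F$ index all $r+n$ nodes. By (2), the vector $\boldsymbol y(t)=(y_l(t))_{l\le K}$ is
$$
\boldsymbol y(t)=\sum_{j\in\mathcal C}\alpha_j\zeta_j\boldsymbol g_jz_j^t,\qquad \zeta_j=e^{-\pi\mathrm i(n-1)f_j}, \tag{11}
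$$
where the $\boldsymbol g_j$ are independent standard Gaussian vectors in $\mathbb R^K$.

When $L\le n$, we sometimes add up to $K$ *padding nodes*, each at the midpoint of the largest current gap. There are then at most $3n/\Delta$ nodes, and their frequencies remain $10\rho$ apart. Padding nodes receive fresh Gaussian vectors and do not enter the data.

For a set $Y$ of nodes, put
$$
\Omega_Y(z)=\prod_{j\in Y}\max\{|z-z_j|,\rho\}.
$$

**Lemma 1.** *Let $Y$ consist of at most $3n$ nodes whose frequencies are $2\rho$ apart, and let $|z|\le2$.*

*(a) Moving $z$ and each $z_j$ by at most $\rho$ changes $\Omega_Y(z)$ by a factor $\approx1$.*

*(b) Adding or deleting at most $K+2$ nodes changes $\Omega_Y(z)^{1/K}$ by a factor $\approx1$.*

*(c) If $K$ divides $|Y|$, and $J$ consists of every $K$th node in cyclic order, then $\Omega_J(z)\approx\Omega_Y(z)^{1/K}$.*

*Proof.* For $t\ge1$, there are $O(t)$ nodes within $t\rho$ of $z$, both before and after the move. Hence the change of $\log\Omega_Y$ in (a) is $O(\sum_{j\le3n}1/j)$. Part (b) holds because every factor lies in $[\rho,3]$.

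For (c), the function $f\mapsto\log\max\{|z-e^{2\pi\mathrm if}|,\rho\}$ has total variation at most $2\log(3/\rho)$. Its sums over two of the $K$ cyclic classes differ by at most this amount. ∎

**Fekete sets.** Given $\mathcal K\subset\mathcal C$ with $|\mathcal K|\le p$, choose $Y$ with $\mathcal K\subset Y\subset\mathcal C$ and $|Y|=p+1$ to maximize
$$
\prod_{j\in Y}\alpha_j^\theta\prod_{i<j\text{ in }Y}|z_i-z_j|.
$$
Let $j_0$ minimize $\alpha_j^\theta\Omega_Y(z_j)$ over $Y\setminus\mathcal K$. Define $\Omega=\kappa\Omega_Y$, with the constant $\kappa$ chosen so that $\alpha_{j_0}^\theta\Omega(z_{j_0})=1$. Write
$$
\Omega_j=\Omega(z_j),\qquad A_j=\alpha_j\Omega_j^{1/\theta}.
$$
Exchanging $j_0$ for a node outside $Y$ cannot increase the product. Therefore
$$
A_j\ge1\ \ (j\in Y\setminus\mathcal K),\qquad A_{j_0}=1,\qquad A_j\lesssim1\ \ (j\in\mathcal C\setminus Y). \tag{12}
$$

**Lemma 2.** *(a) If $\mathcal K=\{k\}$, then $\varepsilon_k\approx1/A_k$.*

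*(b) If $r\le p$ and $\mathcal K=\mathcal F$, then $\Omega\lesssim1$ on the unit circle, $\Omega_j\approx A_j\approx1$ on $Y\setminus\mathcal F$, and $\gamma\approx\min_{k\in\mathcal F}A_k$.*

*Both $\varepsilon_k$ and $\gamma$ change by factors $\approx1$ on passing to a neighbor.*

*Proof.* Let $P(z)=\kappa\prod_{j\in Y}(z-z_j)$, so that $|P'(z_j)|\approx\Omega_j$ on $Y$. We use the identity
$$
\sum_{j\in Y}\frac{h(z_j)}{P'(z_j)}=0\qquad(h\in\mathbb P_p) \tag{13}
$$
and the polynomials $h_k=P/[(z-z_k)(z-z_{j_0})]\in\mathbb P_p$.

(a) The variational form of (3) and Parseval's identity on the noise nodes give
$$
S_k^{1/2}\approx\max_{0\ne h\in\mathbb P_p}\frac{\alpha_k^\theta|h(z_k)|}{\max_{j\in\mathcal C\setminus\{k\}}\alpha_j^\theta|h(z_j)|}.
$$
By (12), the choice $h=h_k$ makes the ratio $\gtrsim\alpha_k^\theta\Omega_k$. By (12) and (13), every $h$ makes it $\lesssim\alpha_k^\theta\Omega_k$.

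(b) The polynomial $P/(z-z_{j_0})$ has degree less than $n$ and is $\lesssim1$ in modulus at all noise nodes. The same bound thus holds on the circle. Lemma 1(a) gives $\Omega\lesssim1$ there, and (12) gives the claim on $Y\setminus\mathcal F$.

For every $\boldsymbol v\in\mathbb C^r$,
$$
|v_k|\alpha_k^\theta|h_k(z_k)|\le\|h_k\|\|\boldsymbol V\boldsymbol v\|\lesssim\|\boldsymbol V\boldsymbol v\|.
$$
For $v_k=1/(\alpha_k^\theta P'(z_k))$, (13) gives $\|\boldsymbol V\boldsymbol v\|\lesssim1$. Hence $\sigma_{\min}(\boldsymbol V)\approx\min_k\alpha_k^\theta\Omega_k$.

These arguments need (12) only up to polynomial factors. By Lemma 1(a), they apply to a neighbor with the same index set $Y$. ∎

Call a random vector *spread* if it equals $\boldsymbol B\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian in $\mathbb R^K$ and $\boldsymbol B$ is a deterministic complex matrix with $\|\boldsymbol B\|,\|\boldsymbol B^{-1}\|\lesssim1$. In the next two lemmas, $K\le2n$.

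**Lemma 3.** *Let $\boldsymbol g_1,\dots,\boldsymbol g_N$ be independent and spread, with $N\lesssim1$. Let $\tau$ be a nonzero polynomial that is affine in each $\boldsymbol g_j$. Then w.h.p., for all $j\ne k$,*
$$
\|\boldsymbol g_j\|\approx1,\qquad\|\nabla_j\tau\|\lesssim|\tau|,\qquad\|\nabla_j\nabla_k^T\tau\|\lesssim|\tau| .
$$

*Proof.* For $\boldsymbol v\neq\boldsymbol0$, the real or the imaginary part of $\boldsymbol v^T\boldsymbol g_j$ is Gaussian with standard deviation $\gtrsim\|\boldsymbol v\|$. Thus, for every constant $c$,
$$
\Pr\{|c+\boldsymbol v^T\boldsymbol g_j|\le t\|\boldsymbol v\|\}\lesssim t. \tag{14}
$$
Apply (14), conditionally on the other vectors, to $\tau$ and to each of its first partial derivatives. The bounds on $\|\boldsymbol g_j\|$ follow from (14) and Markov's inequality. ∎

**Lemma 4.** *Let $Y$ be as in Lemma 1, with $|Y|=Kd$ and $d\ge1$. Let $\boldsymbol g_j$, $j\in Y$, be independent and spread. Almost surely there are unique $\boldsymbol u_k\in\mathbb P_d^K$ with $\boldsymbol g_j^T\boldsymbol u_k(z_j)=\mathbf 1_{j=k}$. Define*
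$$
\boldsymbol T(z,w)=\boldsymbol I+(z-w)\sum_{j\in Y}\frac{\boldsymbol u_j(z)\boldsymbol g_j^T}{w-z_j}. \tag{15}
$$
*Then $\boldsymbol g_j^T\boldsymbol T(z_j,w)=\boldsymbol0$. W.h.p., for all $|z|,|w|\le2$ with $w$ at distance at least $\rho$ from the nodes,*
$$
\|\boldsymbol T(z,w)\|\lesssim\Big(\frac{\Omega_Y(z)}{\Omega_Y(w)}\Big)^{1/K},\qquad
\|\boldsymbol u_k(z)\|\lesssim\Big(\frac{\Omega_Y(z)}{\Omega_Y(z_k)}\Big)^{1/K}. \tag{16}
$$

*Proof.* The determinant $\tau$ of the interpolation system is linear in each $\boldsymbol g_j$. It is a nonzero polynomial, since assigning each coordinate vector to $d$ nodes gives $K$ Vandermonde blocks. Replacing one or two rows of the system gives
$$
\frac{\nabla_j\tau}{\tau}=\boldsymbol u_j(z_j),\qquad
\frac{\nabla_j\nabla_k^T\tau}{\tau}=\boldsymbol u_j(z_j)\boldsymbol u_k(z_k)^T-\boldsymbol u_k(z_j)\boldsymbol u_j(z_k)^T .
$$
By Lemma 3, w.h.p.
$$
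\|\boldsymbol u_k(z_j)\|\,\|\boldsymbol u_j(z_k)\|\lesssim1\qquad(j\ne k). \tag{17}
$$

Let $\boldsymbol\Phi(z)=z^d\boldsymbol I-\sum_jz_j^d\boldsymbol u_j(z)\boldsymbol g_j^T$. Then $\boldsymbol g_j^T\boldsymbol\Phi(z_j)=\boldsymbol0$, so $\det\boldsymbol\Phi(z)=\prod_j(z-z_j)$. The matrix $(\boldsymbol\Phi(z)\boldsymbol\Phi(w)^{-1}-\boldsymbol I)/(z-w)$ has degree less than $d$ in $z$. Interpolating its columns shows that
$$
\boldsymbol T(z,w)=\boldsymbol\Phi(z)\boldsymbol\Phi(w)^{-1}.
$$

Fix $z$ away from the nodes. The function $w\mapsto\boldsymbol T(z,w)\otimes\boldsymbol T(w,z)$ is bounded at infinity, has at most simple poles at the nodes, and equals $\boldsymbol I$ at $w=z$. By (15), it therefore equals
$$
\boldsymbol I+(z-w)\sum_k\frac{\boldsymbol u_k(z)\boldsymbol g_k^T\otimes\boldsymbol T(z_k,z)}{w-z_k}.
$$
As a function of $z$, the $k$th numerator vanishes at infinity and has at most simple poles at the $z_j$ with $j\ne k$. Expanding it in partial fractions gives
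$$
\boldsymbol T(z,w)\otimes\boldsymbol T(w,z)=\boldsymbol I+(z-w)\sum_{j\ne k}\frac{(z_k-z_j)\,\boldsymbol u_k(z_j)\boldsymbol g_k^T\otimes\boldsymbol u_j(z_k)\boldsymbol g_j^T}{(w-z_k)(z-z_j)}. \tag{18}
$$

Suppose both $z$ and $w$ are at least $\rho$ from the nodes. Since $\boldsymbol T(w,z)=\boldsymbol T(z,w)^{-1}$, (17) and (18) show that $\boldsymbol T(z,w)$ has condition number $\lesssim1$. Its determinant has modulus $\Omega_Y(z)/\Omega_Y(w)$, which proves the first bound in (16).

The second bound follows by integrating over $|w-z_k|=\rho$, where the residue of (15) is $(z-z_k)\boldsymbol u_k(z)\boldsymbol g_k^T$. The maximum principle and Lemma 1(a) extend both bounds to $z$ within $\rho$ of a node. ∎

### B. Proof of Theorem 1

Fix $k$ and take the Fekete set for $\mathcal K=\{k\}$. We will show that w.h.p.
$$
|D(z_k)/D'(z_k)|\lesssim1/A_k. \tag{19}
$$
A polynomial of degree $p$ has a root within $p|D(z_k)/D'(z_k)|$ of $z_k$. The theorem then follows from Lemma 2(a) and a union bound over $k$.

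**Step 1: Reduction to a Schur complement.** For weights $\boldsymbol c_j\in\mathbb C^K$, consider the bilinear form
$$
\langle h,\boldsymbol u\rangle=\sum_jh(z_j)\,\boldsymbol c_j^T\boldsymbol u(z_j). \tag{20}
$$
Its determinant on two spaces of equal dimension is affine in each $\boldsymbol c_j$, because node $j$ contributes a rank-one matrix with a fixed left factor.

By (11), $D(z)$ is this determinant in the monomial bases of $\mathbb P_p$ and $\prod_l\mathbb P_{q_l}$, with weights $(z_j-z)\alpha_j\zeta_j\boldsymbol g_j$. The block Vandermonde assignment of Lemma 4, with all remaining weights zero, shows that $D$ has degree $p$ and nonzero roots almost surely.

Change the bases of $\mathbb P_p$ and $\mathbb P_{q_1}$ to $1,(z-z_k),(z-z_k)z,\dots$. A weight $\boldsymbol e_1$ at node $k$ now contributes only to the entry $\langle1,\boldsymbol e_1\rangle$. Let $\tau$ be the cofactor of that entry in the matrix defining $D(z_k)$. Then $D'(z_k)$ is affine in $\boldsymbol g_k$, and the coefficient of the first coordinate has modulus $\alpha_k|\tau|$. By (14), w.h.p.
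$$
|D'(z_k)|\gtrsim\alpha_k|\tau|. \tag{21}
$$

From now on, use (20) on the nodes $j\ne k$, with weights
$$
\boldsymbol c_j=\alpha_j\tilde{\boldsymbol g}_j,\qquad
\tilde{\boldsymbol g}_j=\zeta_j(z_j-z_k)^2\operatorname{diag}(z_j-z_k,1,\dots,1)\,\boldsymbol g_j .
$$
The vectors $\tilde{\boldsymbol g}_j$ are independent and spread. The cofactor $\tau$ is the determinant of this form on $\mathbb P_{p-1}$ and
$$
\mathcal U=\mathbb P_{q_1-1}\times\mathbb P_{q_2}\times\dots\times\mathbb P_{q_K},\qquad \mathbb P_{d-1}^K\subset\mathcal U\subset\mathbb P_d^K.
$$
It is a nonzero polynomial by the same assignment.

Enlarge the two spaces by $1/(z-w)$ and $\boldsymbol e/(z-w)$, where $\boldsymbol e\in\mathbb C^K$. The resulting determinant is linear in $\boldsymbol e$, so we may write it as $\tau\,\boldsymbol e^T\boldsymbol s(w)$. By construction,
$$
|D(z_k)|=|\tau|\,|\boldsymbol e_1^T\boldsymbol s(z_k)|. \tag{22}
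$$
It remains to prove that $|\boldsymbol e_1^T\boldsymbol s(z_k)|\lesssim\Omega_k^{-1/\theta}$.

**Step 2: Decay at infinity.** The Schur complement $\boldsymbol e^T\boldsymbol s(w)$ is a fixed bilinear function of the node values of the two added elements. It is unchanged if elements of $\mathbb P_{p-1}$ and $\mathcal U$ are subtracted from them. Since $(1-(z/w)^m)/(z-w)\in\mathbb P_m$, we may multiply them by $(z/w)^{p-1}$ and $(z/w)^{d-1}$, respectively. Hence
$$
\boldsymbol s(w)=O(|w|^{-p-d})\qquad(w\to\infty). \tag{23}
$$

**Step 3: The poles.** The function $\boldsymbol s$ is rational, with poles only at the nodes $j\ne k$. We claim that w.h.p. its principal part at $z_j$ is
$$
\frac{\lambda_j\tilde{\boldsymbol g}_j}{(w-z_j)^2}+\frac{\boldsymbol v_j}{w-z_j},\qquad|\lambda_j|+\|\boldsymbol v_j\|\lesssim\alpha_j. \tag{24}
$$

By continuity, it suffices to compute with vectors $\boldsymbol e$ such that $\boldsymbol c_j^T\boldsymbol e\ne0$. Keep the two added basis elements, and replace the monomial basis elements according to
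$$
h\mapsto\frac{z-z_j}{z-w}\,h,\qquad
\boldsymbol u\mapsto\Big(\boldsymbol I+\frac{w-z_j}{z-w}\,\frac{\boldsymbol e\boldsymbol c_j^T}{\boldsymbol c_j^T\boldsymbol e}\Big)\boldsymbol u. \tag{25}
$$
Each replacement adds a multiple of the added element and a polynomial of lower degree that lies in the original space. Both changes of basis therefore have determinant one.

After (25), node $j$ contributes only to the corner entry, where it contributes $\boldsymbol c_j^T\boldsymbol e/(w-z_j)^2$. The enlarged determinant is thus the sum of two terms. The first is the determinant without node $j$, which is regular at $w=z_j$. The second is this corner contribution times its cofactor.

Let $\tau_j=\tau|_{\boldsymbol c_j=\boldsymbol0}$. The cofactor is $\tau_j$, evaluated with the factors in (25) absorbed into the other weights. At $w=z_j$ it equals $\tau_j$. The double-pole coefficient is therefore $(\boldsymbol c_j^T\boldsymbol e)\tau_j$. Differentiating (25) in $w$ shows that the residue is
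$$
\sum_{i\ne j,k}\frac{\big[(\boldsymbol c_j^T\boldsymbol e)\boldsymbol c_i+(\boldsymbol c_i^T\boldsymbol e)\boldsymbol c_j\big]^T\nabla_{\boldsymbol c_i}\tau_j}{z_i-z_j}.
$$
Since $\tau_j=\tau-\boldsymbol c_j^T\nabla_{\boldsymbol c_j}\tau$, Lemma 3 gives $|\tau_j|\lesssim|\tau|$ and $\alpha_i\|\nabla_{\boldsymbol c_i}\tau_j\|\lesssim|\tau|$. Dividing by $\tau$ proves (24).

**Step 4: Cancelling the large poles.** Let $Y'=Y\setminus\{k,j_0\}$, which has $p-1$ elements. Pad it to $Kd$ nodes, and apply Lemma 4 with the vectors $\tilde{\boldsymbol g}_j$ on $Y'$. Define
$$
\boldsymbol\phi(w)=\prod_{i\in Y'}\frac{w-z_i}{z_k-z_i}\cdot\boldsymbol T(w,z_k)\boldsymbol e_1 .
$$
This polynomial has degree at most $p+d-1$, and $\boldsymbol\phi(z_k)=\boldsymbol e_1$. For $j\in Y'$ it satisfies $\boldsymbol\phi(z_j)=\boldsymbol0$ and $\tilde{\boldsymbol g}_j^T\boldsymbol\phi'(z_j)=0$. By (24), $\boldsymbol\phi^T\boldsymbol s$ has no pole on $Y'$.

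By (23), the residues of $\boldsymbol\phi(w)^T\boldsymbol s(w)/(w-z_k)$ sum to zero. At each remaining node, (16), Lemma 1 and Cauchy's estimate give
$$
\|\boldsymbol\phi(z_j)\|+\|\boldsymbol\phi'(z_j)\|\lesssim(\Omega_j/\Omega_k)^{1+1/K}.
$$
Using (24) and then (12), we obtain
$$
|\boldsymbol e_1^T\boldsymbol s(z_k)|\lesssim\Omega_k^{-1/\theta}\sum_{j\in\mathcal C\setminus(Y'\cup\{k\})}A_j\lesssim\Omega_k^{-1/\theta}.
$$
Together with (21) and (22), this proves (19). ∎

### C. Proof of Theorem 2

The theorem follows from Lemma 2(a) and the next lemma, applied with $\mathcal K=\{k\}$. In that case (12) gives $\min_{j\in Y}A_j=\min\{1,A_k\}$.

**Lemma 5.** *Let $L\le n$, let $Y$ be a Fekete set as above, and let $k\in Y\cap\mathcal F$. Put $A_*=\min_{j\in Y}A_j$. For every estimator that returns at most $n$ points, there is a neighbor with the same powers under which a point within $\Lambda^{-C}A_*/A_k$ of $f_k'$ is returned with probability at most $\delta$.*

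*Proof.* We hide weak extra sources in the noise, so that even the noiseless signal has a curve of possible explanations. We then show that the posterior distribution is spread along this curve.

**Step 1: An easier experiment.** In this proof put $N=p+1$ and $d=q-1=n-N$. Choose $I\subset Y$ with $k\in I$ and $|I|=Kd+1$. At most $K$ nodes of $Y$ lie outside $I$. Draw the frequencies in $I$ independently and uniformly within $\rho/10$ of their nominal values, and keep all other frequencies fixed.

At each node of $Y\setminus\mathcal F$, add to the data a new independent source with $\alpha_j=\delta/(4n^2)$. Using this value of $\alpha_j$ changes $A_j$ only by a factor $\approx1$. The added signal $\boldsymbol X'$ satisfies $\mathbb E\|\boldsymbol X'\|_F^2/\sigma^2\le\delta^2/16$. By Pinsker's inequality for a Gaussian shift, the joint law of the frequencies and data changes by at most $\delta/4$ in total variation.

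Choose $f_0$ so that $f_0+1/2$ is the midpoint of the largest nominal gap of $Y$, and represent the frequencies in $(f_0-1/2,f_0+1/2)$. Put
$$
\varphi_j=\pi(f_j-f_0),\qquad x_j=\tan\varphi_j,\qquad\boldsymbol w_j=\alpha_j\cos^{n-1}(\varphi_j)\,\boldsymbol g_j .
$$
Then $\cos\varphi_j\approx1$, and $|x_i-x_j|\approx1$ for $i\ne j$. Define the moments
$$
\boldsymbol m(h)=\sum_{j\in Y}\boldsymbol w_jh(x_j),\qquad h\in\mathbb P_n .
$$
The contribution of the sources in $Y$ to $\boldsymbol y(t)$ is a known phase times $\boldsymbol m\big((1+\mathrm ix)^t(1-\mathrm ix)^{n-1-t}\big)$. The noise and the other sources are independent of the sources in $Y$. Hence the data and $x_k$ are conditionally independent given $\boldsymbol m$.

**Step 2: The conditional density.** Write $P=\prod_{j\in Y}(x-x_j)=P_0P_1$, where $P_1$ collects the roots in $I$ and $P_0$ is fixed. Then
$$
\boldsymbol m(P_0P_1x^s)=\boldsymbol0,\qquad0\le s<d. \tag{26}
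$$
Let $\boldsymbol M$ be the $Kd\times(Kd+1)$ matrix of the map $h\mapsto(\boldsymbol m(P_0hx^s))_{s<d}$ on $\mathbb P_{Kd+1}$. Let $Q(x)$ be the determinant of $\boldsymbol M$ with the row $(1,x,\dots,x^{Kd})$ appended. Both depend only on $\boldsymbol m$.

Almost surely, any $Kd$ of the vectors $\boldsymbol w_j\otimes(x_j^s)_{s<d}$, $j\in I$, are linearly independent. So $Q$ spans $\ker\boldsymbol M$, and $Q(x_j)\ne0$ for $j\in I$.

The map $(x_I,\boldsymbol w)\mapsto(x_k,\boldsymbol m)$ is injective where $Q(x_k)\ne0$. Indeed, (26) and $P_1(x_k)=0$ determine the monic polynomial $P_1$, and its roots then determine $\boldsymbol w$.

We compute the Jacobian of this map in two stages. Passing to $P_1$ and the first $N$ moments has absolute Jacobian $\mathcal V_I\mathcal V_Y^K$, where $\mathcal V_J=\prod_{i<j\text{ in }J}|x_i-x_j|$. Now hold these moments fixed. Differentiating (26) expresses the differentials of the last $d$ moments as a unit triangular matrix times $-\boldsymbol M\,dP_1$. Also, $dx_k=-dP_1(x_k)/P_1'(x_k)$. The second absolute Jacobian is thus $|Q(x_k)/P_1'(x_k)|$.

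It follows that the density of $(x_k,\boldsymbol m)$, on its support, is a constant times
$$
\frac{\prod_{j\in I}(1+x_j^2)^{-1}\ \prod_{j\in Y}\cos^{-K(n-1)}(\varphi_j)\,e^{-\|\boldsymbol g_j\|^2/2}}{\mathcal V_I\,\mathcal V_Y^K\,|Q(x_k)/P_1'(x_k)|}. \tag{27}
$$

**Step 3: A curve with constant moments.** Let $R$ be a nonzero real multiple of $P_0Q$, and let $x_j(t)$ be the roots of $P+tR$. For small $t$ they are real and simple. Choose the weights $\boldsymbol w_j(t)$ to preserve the first $N$ moments. Since $P+tR$ still satisfies (26), all $n$ moments are preserved. The roots outside $I$ stay fixed, and the others have initial velocities $v_j=-R(x_j)/P'(x_j)$.

Put $\beta_j=\alpha_jR(x_j)\cos^N\varphi_j$. The equation $\boldsymbol MQ=\boldsymbol0$ is equivalent to
$$
\sum_{j\in I}\beta_je^{-\mathrm i(d-1)\varphi_j}\boldsymbol g_j^T\boldsymbol u(z_j)=0\qquad(\boldsymbol u\in\mathbb P_d^K).
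$$
Condition on the frequencies, and apply Lemma 4 to each set $I\setminus\{i\}$. Substituting its interpolants gives, w.h.p.,
$$
|\beta_j|\Omega_j^{1/K}\lesssim|\beta_i|\Omega_i^{1/K}\qquad(i,j\in I).
$$
If $d=0$, this is trivial.

Since $x_j-x_i=\sin(\varphi_j-\varphi_i)/(\cos\varphi_j\cos\varphi_i)$, the numbers $|P'(x_j)|\cos^N\varphi_j$ are comparable to a common multiple of $\Omega_j$. We can therefore scale $R$ so that
$$
|v_j|\approx1/A_j\qquad(j\in I). \tag{28}
$$

Call a point $(x_I,\boldsymbol w)$ *good* if (28) holds, all $\|\boldsymbol g_j\|\lesssim1$, and the random frequencies are at distance $\gtrsim1$ from the endpoints of their intervals. With suitable exponents, the good set has probability at least $1-\delta/2$.

**Step 4: The density varies slowly.** Start from a good point. The identity $\partial_t^2\prod_j(x-x_j(t))=0$, evaluated at $x=x_j(t)$, gives Calogero's equations [23]:
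$$
\frac{d}{dt}\log|v_j|=2\sum_{i\ne j}\frac{v_i}{x_j-x_i}\qquad(j\in I). \tag{29}
$$
As long as (28) holds and the frequencies stay in their intervals, the right side is $\lesssim1/A_*$ in modulus.

To bound $\dot{\boldsymbol g}_j$ for $j\in Y$, choose $Kd$ nodes of $I\setminus\{j\}$, and let $J$ consist of every $K$th one. Using the current frequencies, define
$$
h(f)=\prod_{i\in Y\setminus\{j\}}\sin\pi(f-f_i)\ \prod_{i\in J}\sin\pi(f-f_i).
$$
There are $n-1$ factors. With $h$ held fixed, $\sum_{i\in Y}\alpha_i\boldsymbol g_ih(f_i)$ is therefore a function of $\boldsymbol m$, and is constant along the curve. Differentiating gives
$$
\alpha_jh(f_j)\dot{\boldsymbol g}_j=-\sum_{i\in I}\alpha_i\boldsymbol g_ih'(f_i)\dot f_i .
$$
Lemma 1 yields $|h'(f_i)/h(f_j)|\lesssim(\Omega_i/\Omega_j)^{1/\theta}$. Consequently, as long as all $\|\boldsymbol g_i\|\lesssim1$,
$$
\|\dot{\boldsymbol g}_j\|\lesssim A_j^{-1}\sum_{i\in I}A_i|v_i|\lesssim1/A_* . \tag{30}
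$$

Take $t_0=\Lambda^{-C}A_*$ with $C$ large. By (28)–(30) and a continuity argument, the following hold throughout $|t|\le t_0$:

- Each velocity stays within a factor two of its initial value.
- Each $\boldsymbol g_j$ moves by at most one.
- Each frequency stays in its interval.

The logarithmic derivative of (27) is then $\lesssim1/A_*$ in modulus. Here we use that the last factor in its denominator is a constant multiple of $|v_k|$. After increasing $C$, (27) stays within a factor two of its initial value.

Meanwhile $x_k(t)$ is monotone and covers an interval of length $\gtrsim A_*/A_k$. The conditional density of $x_k$ given $\boldsymbol m$ integrates to one. It is therefore $\lesssim A_k/A_*$ at every good point.

**Step 5: Conclusion.** A list of $n$ points is within $\eta$ of $f_k$ only if $x_k$ lies in a set of measure $\lesssim\eta$ determined by the list. By conditional independence, the probability that this happens at a good point is $\lesssim\eta A_k/A_*$. This is at most $\delta/4$ for $\eta=\Lambda^{-C}A_*/A_k$.

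Add $\delta/2$ for the bad set and $\delta/4$ for Step 1. The success probability in the original experiment, averaged over the random frequencies, is at most $\delta$. Hence some neighbor has success probability at most $\delta$. ∎

### D. Proof of Theorem 3

Take the Fekete set for $\mathcal K=\mathcal F$.

**Part (a).** Write $\boldsymbol H=\boldsymbol V_+\boldsymbol W+\boldsymbol E$. Here $\boldsymbol V_+$ is $\boldsymbol V$ extended to $p+1$ rows, $\boldsymbol E$ is the noise, and row $k$ of $\boldsymbol W$ is $\alpha_k^{\theta/K}\zeta_k\,\boldsymbol g_k^T\otimes\boldsymbol a_q(f_k)^T$. We first show that w.h.p.
$$
\mu:=\sigma_r(\boldsymbol V)\,\sigma_r(\boldsymbol W)\gtrsim\sqrt L\,\gamma. \tag{31}
$$

If $L\le n$, change $Y$ into a set of $Kq$ nodes by padding or by deleting $j_0$. The interpolants $\boldsymbol u_k$, $k\in\mathcal F$, of Lemma 4 give a right inverse of $\boldsymbol W$ after scaling. Since $\Omega\lesssim1$ on the circle, (16) yields
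$$
\sigma_r(\boldsymbol W)\gtrsim\min_k(\alpha_k^\theta\Omega_k)^{1/K}.
$$

If $L>n$, then $q=1$. The $r\times K$ Gaussian matrix $\boldsymbol G$ with rows $\boldsymbol g_k^T$ satisfies $\mathbb E\operatorname{Tr}(\boldsymbol G\boldsymbol G^T)^{-1}=r/(K-r-1)\le r/L$. This gives the same bound with an extra factor $\sqrt L$. In both cases (31) follows from Lemma 2(b).

Let $\boldsymbol\Theta$ be an orthonormal basis of the range of $\boldsymbol W^*$, which is independent of $\boldsymbol E$. The noise channels are independent. The entries in each row or column of $\boldsymbol E$ are uncorrelated, with variance one and fourth absolute moment at most three. Thus
$$
\mathbb E\|\boldsymbol E\boldsymbol\Theta\|_F^2\le n^2,\qquad\mathbb E\|\boldsymbol E\boldsymbol E^*-Kq\boldsymbol I\|_F^2\le3Kn^4 .
$$
We have $\boldsymbol R=\boldsymbol H\boldsymbol\Theta\boldsymbol\Theta^*\boldsymbol H^*+\boldsymbol N$, where $\boldsymbol N=\boldsymbol E\boldsymbol E^*-Kq\boldsymbol I-\boldsymbol E\boldsymbol\Theta\boldsymbol\Theta^*\boldsymbol E^*$. By Markov's inequality, with probability at least $1-\delta/2$, both $\|\boldsymbol E\boldsymbol\Theta\|^2\le4n^2/\delta$ and $\|\boldsymbol N\|\le\lambda$. Together with (31), this gives
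$$
\eta:=\|\boldsymbol E\boldsymbol\Theta\|/\mu+\lambda/\mu^2\lesssim\mathcal E .
$$
By the hypothesis, we may assume $\eta\le\Delta/100$.

Let $\boldsymbol Z=\operatorname{diag}(z_k)$, and use the subscript $s$ for the submatrices corresponding to $\boldsymbol R_s$. Then
$$
\boldsymbol R_s=\boldsymbol B_s\boldsymbol B_0^*+\boldsymbol N_s,\qquad\boldsymbol B_s=\boldsymbol V\boldsymbol Z^s\boldsymbol W\boldsymbol\Theta+\boldsymbol E_s\boldsymbol\Theta .
$$
Since $\sigma_r(\boldsymbol B_0)\ge0.99\mu$, the matrix $\boldsymbol R_0$ has $r$ eigenvalues above $0.97\mu^2>\lambda$. Its other eigenvalues are at most $\lambda$. So $\hat{\boldsymbol\Sigma}$ has rank $r$.

A unit vector in the range of $\boldsymbol U$ is within $\lambda/(0.97\mu^2)$ of the range of $\boldsymbol B_0$. A unit vector in the latter is within $\|\boldsymbol E\boldsymbol\Theta\|/(0.99\mu)$ of the range of $\boldsymbol V$. All three ranges have dimension $r$, so
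$$
\sigma_r(\boldsymbol U^*\boldsymbol V)\ge\sigma_r(\boldsymbol V)/2,\qquad\sigma_r(\boldsymbol U^*\boldsymbol B_0)\ge\mu/2 .
$$
We can therefore factor
$$
\boldsymbol U^*\boldsymbol R_s\boldsymbol U=(\boldsymbol U^*\boldsymbol V)(\boldsymbol Z^s+\boldsymbol F_s)\,\boldsymbol W\boldsymbol\Theta\,\boldsymbol B_0^*\boldsymbol U,\qquad\|\boldsymbol F_s\|\le4\eta .
$$

Hence $\boldsymbol\Psi$ is similar to $(\boldsymbol Z+\boldsymbol F_1)(\boldsymbol I+\boldsymbol F_0)^{-1}$, which is within $9\eta$ of $\boldsymbol Z$ in norm. The discs of radius $9\eta$ around the $z_k$ are disjoint. By the Bauer–Fike theorem and continuity, each contains exactly one eigenvalue. This proves (a).

**Part (b).** Let $k$ minimize $A_k$ over $\mathcal F$, so that $A_k\approx\gamma$. For $L\le n$, Lemma 5 gives the error $\min\{1,1/\gamma\}\gtrsim\min\{1,\mathcal E\}$.

Let $L>n$. Then $|Y|=n$. Also $\Omega_j^{1/K}\approx1$, because $\Omega_{j_0}\approx1$ and $(\rho/2)^n\le\Omega_j/\Omega_{j_0}\le(2/\rho)^n$. Thus $A_j\approx\alpha_j\Omega_j$.

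The normalized covariance is $\boldsymbol\Sigma=\boldsymbol I+\sum_{j\in\mathcal F}\alpha_j^2\boldsymbol A(f_j)$, where $\boldsymbol A(f)=\boldsymbol a_n(f)\boldsymbol a_n(f)^*$. Along a path of configurations, the total variation between the data laws is at most the Fisher length
$$
\sqrt L\int\|\boldsymbol\Sigma^{-1/2}\dot{\boldsymbol\Sigma}\boldsymbol\Sigma^{-1/2}\|_F\,dt .
$$

It suffices to find a path of neighbors, of length at most $\delta/2$, along which $f_k$ moves by $\gtrsim\min\{1,\mathcal E\}$. To see this, choose $\lceil2n/\delta\rceil$ configurations on the path with equally spaced values of $f_k$. A list can approximate at most $n$ of these values to a third of their spacing. Under the initial law, one value is therefore approximated with probability at most $\delta/2$. Under its own law, that probability is at most $\delta$.

*Case $\gamma\ge1$.* Move only $f_k$, at unit speed. Lagrange interpolation writes $\boldsymbol a_n'(f_k)$ as a combination of the $\boldsymbol a_n(f_j)$, $j\in Y$, with coefficients of modulus $\lesssim\Omega_k/\Omega_j$. Also $\|\boldsymbol\Sigma^{-1/2}\boldsymbol a_n(f_j)\|\le1/\alpha_j$ on $Y$. The integrand is therefore $\lesssim A_k\max_{j\in Y}A_j^{-1}\lesssim\gamma$. So $f_k$ can move by $\gtrsim1/(\sqrt L\gamma)\ge\mathcal E/2$.

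*Case $\gamma<1$.* Let $G(f)$ be a fixed multiple of $\prod_{j\in Y}\sin\pi(f-f_j)$, formed with the current frequencies and scaled so that $|G'(f_j)|\approx\Omega_j$. For $j\in\mathcal F$, let $f_j$ and $\nu_j=\alpha_j^2$ evolve by
$$
\dot f_j=\frac1{\nu_jG'(f_j)^2},\qquad\dot\nu_j=-\frac{G''(f_j)}{G'(f_j)^3}.
$$
Then $\dot{\boldsymbol\Sigma}$ is the sum of the residues of $\boldsymbol A/G^2$ at the nodes of $\mathcal F$. This function has period one and decays as $\operatorname{Im}f\to\pm\infty$, so its residues over $Y$ sum to zero.

We have $|G''(f_j)/G'(f_j)|\lesssim1$ on $Y$, and $\Omega_j\approx1$ on $Y\setminus\mathcal F$. It follows that $\|\dot{\boldsymbol\Sigma}\|_F\lesssim1$. Moreover, $|\dot f_j|+|\dot\nu_j/\nu_j|\lesssim\gamma^{-2}$ and $\dot f_k\approx\gamma^{-2}$.

Run the flow for time $\Lambda^{-C}\min\{\gamma^2,L^{-1/2}\}$. It stays among the neighbors and has length at most $\delta/2$. It moves $f_k$ by $\gtrsim\min\{1,1/(\sqrt L\gamma^2)\}\ge\min\{1,\mathcal E\}/2$. ∎

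### E. Proof of Proposition 1

Let $\omega_t=2\pi\Delta(t-(p-1)/2)$ and $\bar\omega=\pi(p-1)\Delta$. After a unitary diagonal scaling, the Gram matrix is real. The squared singular value is thus the minimum of $\sum_{t<p}G(\cos\omega_t)/\|\boldsymbol v\|^2$ over real $\boldsymbol v\neq\boldsymbol 0$, where $G(\cos\omega)=|\sum_kv_ke^{\mathrm ik\omega}|^2$.

By the Fejér–Riesz theorem, $G$ ranges over the nonzero polynomials in $\mathbb P_r$ that are nonnegative on $[-1,1]$. Moreover, $\|\boldsymbol v\|^2\approx\max_{[-1,1]}G$.

Let $M=\max_{[\cos\bar\omega,1]}G$. Markov's polynomial inequality gives $|G'|\le\pi^2r^2M/\bar\omega^2$ on this interval. Each of its points is within $\bar\omega^2/(p-1)$ of some $\cos\omega_t$. Since $p>20r^2$, some sample is at least $M/2$, so the numerator is $\approx M$.

Put $s=\sin(\bar\omega/2)$, and let $T_m$ be the Chebyshev polynomial. Chebyshev's growth inequality gives $\max_{[-1,1]}G\le T_{2r-2}(1/s)\,M$. The choice $G(\cos\omega)=T_{r-1}(\sin(\omega/2)/s)^2$ attains this within a factor two. Finally, $T_{2r-2}(1/s)$ is within a factor two of $\cot^{2r-2}(\bar\omega/4)$. ∎
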